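\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Loc}{\operatorname{LOCAL}}
\newcommand{\Rapp}{R^{\mathrm{app}}}
\newcommand{\Ropt}{R^{\mathrm{opt}}}
\newcommand{\zapp}{\widehat z^{\,\mathrm{app}}}
\newcommand{\zopt}{\widehat z^{\,\mathrm{opt}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\that}{\widehat\theta}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Surrogate likelihood controls prediction risk in Markov random fields:\\
Dimension-free bounds at all coupling strengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a Markov random field is fitted by maximizing a convex surrogate likelihood, and that the same surrogate is then used to denoise a new observation. Wainwright (2006) bounded the excess risk of this scheme using a global Lipschitz constant. On large grids that bound becomes trivial at every fixed positive signal-to-noise ratio (SNR). We show that, for tree-reweighted surrogates and their junction tree extensions, the excess risk is controlled by the error $\eps$ per node of the entropy approximation at the true marginals. On any graph, the excess risk integrated over all SNRs is at most $2\eps$. At each SNR $t$, if $\eps\le1/16$, the risk is within $2\sqrt\eps/t$ of the Bayes risk at SNR $(1-2\sqrt\eps)t$. On planar graphs of bounded degree, the excess risk at every fixed SNR tends to zero with $\eps$, uniformly in the size of the graph and in its potentials. This gives linear-time schemes that are arbitrarily close to Bayes optimal. Finally, we exhibit models in which the inconsistent surrogate estimate has exponentially small loss, while the true parameter, used in the same algorithm, has loss of constant order.
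\end{abstract}

{\footnotesize\noindent\textbf{Keywords:} Markov random field; surrogate likelihood; tree-reweighted sum-product; mismatched estimation; prediction error; planar graph.}

\section{Introduction}

Markov random fields are a standard model for dependent signals in imaging, spatial statistics and coding. To use one, we must fit its parameters and then compute posterior marginals given noisy data. Both tasks are intractable on general graphs.

Variational methods address both tasks by replacing the cumulant generating function with a tractable surrogate \cite{WJ08}. The tree-reweighted (TRW) surrogate \cite{WJW05} is a leading example. It is convex, and the associated likelihood can be maximized in closed form \cite{WJW03}. The resulting estimator is inconsistent and the resulting marginals are inexact, so the quality of the final prediction needs its own analysis.

\subsection{Overview}

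Wainwright \cite{W06} showed that the two errors cancel at zero SNR when one surrogate is used for both tasks. His main theorem extends this observation to positive SNR by a perturbation argument, for mixtures of two Gaussians. London, Huang and Getoor \cite{LHG15} later bounded the error of learned marginals in terms of the modulus of strong convexity, and gave conditions under which this modulus is independent of the size of the graph. Other work assumes high girth and correlation decay \cite{HG14}, or trains directly on the accuracy of the approximate marginals \cite{D13}. A perturbation argument meets a basic obstacle: at a fixed SNR, the observation changes every node potential by an amount of constant order.

We compare the surrogate with the truth in a different way. The gap between the true and surrogate log likelihoods cannot increase in expectation as observations arrive, and prediction errors force it to decrease. This leads to three results.

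\begin{itemize}
\item Theorem~\ref{thm:main} bounds the excess risk by the initial gap, for any graph, any true distribution, any fitted parameter and any number of mixture components. Two of its three bounds have universal constants. The inconsistent estimator is exactly the parameter that minimizes the gap.
\item Theorem~\ref{thm:planar} shows that on planar graphs of bounded degree, a small gap implies a small excess risk at every fixed SNR, with no assumption on the potentials. The gap can be made arbitrarily small at a cost linear in the size of the graph.
\item Proposition~\ref{prop:sep} proves a lower bound for consistent estimation, and so establishes the benefit of inconsistency at every SNR.
\end{itemize}

Several earlier ideas enter the proofs. For exact inference under a wrong prior, Verd\'u \cite{V10}, building on \cite{GSV05}, identified the integrated excess risk with twice a relative entropy. Theorem~\ref{thm:main}(a) extends the upper bound in his formula to pseudomarginals, which need not come from any distribution. Its main ingredient refines the clamping inequality of Weller and Domke \cite{WD16}. In a model with edge observations and erasure side information, El Alaoui and Montanari \cite{EM19} proved that local estimators on amenable graphs are asymptotically optimal at \emph{almost every} erasure rate. To reach \emph{every} SNR, we adapt the Imry--Ma argument of Aizenman and Wehr \cite{AW90}, in the quantitative multiscale form developed by Chatterjee \cite{C18} and by Dario, Harel and Peled \cite{DHP21}. Those papers treat independent random fields and bounded interactions. Here the fields are generated by the hidden signal, and the interactions are unrestricted.

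Section~\ref{sec:back} sets up the problem. Sections~\ref{sec:sur} and~\ref{sec:joint} describe the surrogates and the joint scheme, and Section~\ref{sec:anal} treats stability and locality. The performance bounds are in Section~\ref{sec:bounds}. Section~\ref{sec:comp} compares them with the bound of \cite{W06} and with consistent estimation, and Section~\ref{sec:disc} discusses what remains open.

\section{Background and problem statement}
\label{sec:back}

Let $G=(V,E)$ have $N$ vertices, and let $X$ have a strictly positive distribution $p^*$ on $\{0,\dots,m-1\}^V$. We call $p^*$ a Markov random field on $G$ if
\[
p^*(x)=\exp\Big\{\sum_{s\in V}\theta^*_s(x_s)+\sum_{(s,v)\in E}\theta^*_{sv}(x_s,x_v)-A(\theta^*)\Big\},
\]
where $A$ is the cumulant generating function. This form is assumed only where stated. We write $H$ for entropy, $\KL$ for relative entropy and $\TV$ for total variation distance.

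Given $X$, the signal components $Z_s\sim N(\nu_{X_s},\sigma^2_{X_s})$ are independent. We observe
\[
Y=\sqrt t\,Z+W,\qquad W\sim N(0,I_N)\text{ independent of }(X,Z).
\]
Up to rescaling, this is the model $\alpha Z+\sqrt{1-\alpha^2}\,W$ of \cite{W06}, with SNR $t=\alpha^2/(1-\alpha^2)$. Define
\[
g_j(y)=\E[Z_s\mid X_s=j,Y_s=y]=\frac{\nu_j+\sqrt t\,\sigma_j^2y}{1+t\sigma_j^2},
\qquad \Gamma(y)=\max_{j,k}|g_j(y)-g_k(y)|,
\]
and
\[
\lambda_j(u,t)=\log\E\big[e^{uZ_s-tZ_s^2/2}\mid X_s=j\big],
\qquad \gamma_s(j)=\lambda_j(\sqrt t\,Y_s,t).
\]
The posterior of $X$ is $p^Y(x)\propto p^*(x)\exp\{\sum_s\gamma_s(x_s)\}$. If $\mu^Y$ denotes its marginals, the Bayes predictor and its risk are
\[
\zopt_s=\sum_j\mu^Y_s(j)g_j(Y_s),\qquad \Ropt(t)=\frac1N\E\|\zopt-Z\|^2.
\]
The function $\Ropt$ is nonincreasing. The problem is to approach it using tractable computations and independent training samples from $p^*$.

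\section{Construction of convex surrogates}
\label{sec:sur}

\subsection{Mixtures of junction trees}

A \emph{junction tree} is a tree whose nodes are subsets of $V$, called cliques, such that the cliques containing any given vertex form a nonempty subtree. The intersections of adjacent cliques are called separators and may be empty. We assume that no clique contains another, so that there are at most $N$ cliques.

Fix finitely many junction trees $T$, with positive weights $\rho(T)$ summing to one. A \emph{region} is a nonempty subset of one of their cliques. Let $\Loc$ be the polytope of families $\tau=(\tau_r)$ of distributions on the regions that are consistent under marginalization. A distribution $p$ has marginals $\mu(p)\in\Loc$, and we put $\mu^*=\mu(p^*)$. A parameter is a family of potentials $\theta=(\theta_r)$, and $\ip\theta\tau=\sum_r\sum_{x_r}\theta_r(x_r)\tau_r(x_r)$.

By the junction tree theorem \cite{L96,WJ08}, for each $\tau\in\Loc$ the formula
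\[
\tau^T=\prod_{\text{cliques }Q}\tau_Q\Big/\prod_{\text{separators }S}\tau_S
\]
(with $0/0=0$) defines a distribution with clique marginals $\tau_Q$. It has the largest entropy among all such distributions. Following \cite{WJW05}, set
\begin{equation}\label{eq:B}
H_\rho(\tau)=\sum_T\rho(T)H(\tau^T),\qquad
B(\theta)=\max_{\tau\in\Loc}\{\ip\theta\tau+H_\rho(\tau)\}.
\end{equation}
From now on, \emph{surrogate} means a function of this form. The \emph{TRW surrogate} uses spanning trees or forests of $G$, with each edge appearing with probability $\rho_{sv}>0$. A \emph{block surrogate} uses a single junction tree whose cliques partition $V$.

\subsection{Basic properties}

Expanding the entropies gives $H_\rho(\tau)=\sum_rc_rH(\tau_r)$ for certain real numbers $c_r$. For $\mu,\tau\in\Loc$ with $\tau$ strictly positive, the Bregman divergence of $-H_\rho$ is therefore
\begin{equation}\label{eq:D}
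D(\mu\|\tau)=\sum_rc_r\KL(\mu_r\|\tau_r)=\sum_T\rho(T)\KL(\mu^T\|\tau^T).
\end{equation}
It is positive unless $\mu=\tau$. By data processing, $D(\mu\|\tau)\ge\KL(\mu_s\|\tau_s)$ for each vertex $s$.

\begin{proposition}\label{prop:basic}
Every surrogate has the following properties.
\begin{enumerate}
\item[(a)] The maximizer $\tau(\theta)$ in \eqref{eq:B} is unique, strictly positive and smooth in $\theta$, and $\nabla B(\theta)=\tau(\theta)$. For all $\mu\in\Loc$,
\begin{equation}\label{eq:FY}
B(\theta)-\ip\theta\mu-H_\rho(\mu)=D(\mu\|\tau(\theta)).
\end{equation}
\item[(b)] If $h$ is a potential on a single vertex $s$, then
\begin{equation}\label{eq:site}
B(\theta+h)-B(\theta)\le\log\sum_j\tau_s(j;\theta)\,e^{h(j)}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that $\tau$ has a zero entry. Let $p_0$ be the uniform distribution and $\tau_\eta=(1-\eta)\tau+\eta\mu(p_0)$. The maximum entropy property gives
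\[
H(\tau_\eta^T)\ge H((1-\eta)\tau^T+\eta p_0)\ge H(\tau^T).
\]
For some $T$ the distribution $\tau^T$ has a zero, and for this $T$ the gain is at least of order $\eta\log(1/\eta)$. The linear term changes by $O(\eta)$, so $\tau$ is not a maximizer.

Every maximizer is thus a stationary point in the relative interior of $\Loc$. This gives \eqref{eq:FY}, and hence uniqueness. We have $D(\mu\|\tau)\ge\rho(T)\KL(\mu_Q\|\tau_Q)$ for every clique $Q$ of every $T$, so the Hessian of $-H_\rho$ is positive definite along $\Loc$. The implicit function theorem gives smoothness, and differentiation gives $\nabla B=\tau$.

(b) Write $\tau=\tau(\theta)$. By \eqref{eq:FY},
\[
B(\theta+h)-B(\theta)=\max_\mu\{\ip h\mu-D(\mu\|\tau)\}
\le\max_{\mu_s}\Big\{\sum_jh(j)\mu_s(j)-\KL(\mu_s\|\tau_s)\Big\}.
\]
The last maximum equals the right side of \eqref{eq:site}.
\end{proof}

For exact inference, \eqref{eq:site} is an equality. For TRW, letting $h$ force $X_s=j$, exponentiating, and summing over $j$ recovers the inequality of \cite{WD16}.

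\section{Joint estimation and prediction}
\label{sec:joint}

\subsection{Parameter estimation and the likelihood gap}

For a distribution $p$ and a parameter $\theta$, define
\begin{equation}\label{eq:gap}
\mathcal G(p,\theta)=B(\theta)-\ip\theta{\mu(p)}-H(p)
=D(\mu(p)\|\tau(\theta))+\big[H_\rho(\mu(p))-H(p)\big].
\end{equation}
Both terms on the right are nonnegative. We call $\eps(\theta)=\mathcal G(p^*,\theta)/N$ the \emph{likelihood gap}. The population surrogate likelihood $\ip\theta{\mu^*}-B(\theta)$ equals $-H(p^*)-N\eps(\theta)$, so maximizing it is the same as minimizing the gap.

As in \cite{WJW03}, a maximizer is $\that_r=c_r\log\mu^*_r$. Indeed, $\ip\that\tau+H_\rho(\tau)=-D(\tau\|\mu^*)$, so that $\tau(\that)=\mu^*$. This is the inconsistent limiting estimate studied in \cite{W06}. Its gap is
\[
\eps^*=\eps(\that)=\frac{H_\rho(\mu^*)-H(p^*)}N.
\]

Given $n$ samples with empirical marginals $\widehat\mu$, let $M$ be the largest number of configurations of a clique. With $p_0$ uniform, put
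\[
\widetilde\mu=\frac{n\widehat\mu+M\mu(p_0)}{n+M},\qquad \that^n_r=c_r\log\widetilde\mu_r.
\]

\begin{lemma}\label{lem:sample}
We have $\E\,\eps(\that^n)\le\eps^*+M/n$.
\end{lemma}

\begin{proof}
Since $\tau(\that^n)=\widetilde\mu$, we have $\eps(\that^n)=\eps^*+D(\mu^*\|\widetilde\mu)/N$. If a configuration $x$ of a clique $Q$ occurs $n_x$ times, then $\widetilde\mu_Q(x)\ge(n_x+1)/(n+M)$. The binomial law gives $\E[1/(n_x+1)]\le1/((n+1)\mu^*_Q(x))$. By Jensen's inequality,
\[
\E\KL(\mu^*_Q\|\widetilde\mu_Q)\le\log\sum_x\E\frac{\mu^*_Q(x)^2}{\widetilde\mu_Q(x)}\le\log\frac{n+M}{n+1}\le\frac Mn.
\]
Each junction tree has at most $N$ cliques, and its separators contribute nonpositive terms to \eqref{eq:D}.
\end{proof}

\subsection{Prediction}

Given a fitted parameter $\theta$ and a new observation $Y$, compute $\tau^Y=\tau(\theta+\gamma)$ and predict
\[
\zapp_s=\sum_j\tau^Y_s(j)g_j(Y_s).
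\]
Let $\Rapp(t;\theta)=N^{-1}\E\|\zapp-Z\|^2$. By orthogonality, the excess risk is
\begin{equation}\label{eq:loss}
\Delta R(t;\theta)=\Rapp(t;\theta)-\Ropt(t)=\frac1N\E\|\zapp-\zopt\|^2
\le\frac1N\sum_s\E\big[\TV(\mu^Y_s,\tau^Y_s)^2\,\Gamma(Y_s)^2\big].
\end{equation}
When $\theta$ is estimated from data, these expectations are conditional on the training sample.

\section{Analysis}
\label{sec:anal}

This section contains two auxiliary results. Neither is needed for parts (a) and (b) of Theorem~\ref{thm:main}.

\subsection{Stability under node potentials}

An observation changes only the node potentials. Accordingly, let $K(\theta)$ be the least constant such that
\[
\sum_s\TV(\mu_s,\tau_s)^2\le K(\theta)\,D(\mu\|\tau)
\]
whenever $\mu\in\Loc$ and $\tau=\tau(\theta+h)$, with $h$ a sum of node potentials. Pinsker's inequality gives $K(\theta)\le N/2$. The next lemma, proved in Appendix~\ref{app:K}, gives a dimension-free estimate in the spirit of \cite{LHG15}.

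\begin{lemma}\label{lem:K}
Consider a TRW surrogate with $\sum_v\rho_{sv}\le2$ for all $s$. Suppose that, for all edges and states,
\[
|\theta_{sv}(j,k)+\theta_{sv}(j',k')-\theta_{sv}(j,k')-\theta_{sv}(j',k)|\le4J\rho_{sv}.
\]
Then $K(\theta)\le\frac12(1-\tanh J)^{-2}$.
\end{lemma}

\subsection{Locality on planar graphs}

We say that $G$ is \emph{$C_0$-separable} if, for every integer $k\ge1$, there is a set $E_k$ of at most $C_0N2^{-k}$ edges whose deletion leaves components with at most $4^k$ vertices. We call these components the blocks of level $k$.

Rectangular grids are $2$-separable. Lipton and Tarjan \cite{LT80} showed that any planar graph can be split into components of size at most $b$ by removing $O(N/\sqrt b)$ vertices. Hence planar graphs of maximum degree $d$ are $O(d)$-separable.

Let $Q_\ell(s)$ be the block of level $\ell$ containing $s$, and define the local risk
\[
R_\ell(t)=\frac1N\sum_s\E\big(Z_s-\E[Z_s\mid Y_{Q_\ell(s)}]\big)^2.
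\]

\begin{proposition}\label{prop:local}
Let $p^*$ be a Markov random field on a $C_0$-separable graph. For every $t>0$ and $\ell\ge8$,
\[
0\le R_\ell(t)-\Ropt(t)\le C/\sqrt{\log\ell},
\]
where $C$ depends only on $t$, $C_0$ and the mixture $(\nu_j,\sigma_j)_{j<m}$.
\end{proposition}

The proof is in Appendix~\ref{app:local}.

\section{Performance bounds}
\label{sec:bounds}

\subsection{Bounds for general graphs}

The following quantity is the likelihood gap minus the entropy error that remains after observing $Y$:
\[
\delta(t)=\eps(\theta)-\frac1N\E\big[H_\rho(\mu^Y)-H(p^Y)\big].
\]

\begin{theorem}\label{thm:main}
For any $p^*$, any surrogate, any parameter $\theta$ and any $t>0$, we have $0\le\delta(t)\le\eps(\theta)$, and the following bounds hold.
\begin{enumerate}
\item[(a)] The integrated loss satisfies
\[
\int_0^t\Delta R(t';\theta)\,dt'\le2\delta(t).
\]
In particular, $\int_0^\infty\Delta R(t;\that)\,dt\le2\eps^*$.
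\item[(b)] For every $t_0\in(0,t)$,
\[
\Rapp(t;\theta)\le\Ropt(t_0)+\frac{2\delta(t)}{t-t_0}+\frac{t-t_0}{4tt_0}.
\]
\item[(c)] For every $\xi\ge0$,
\[
\Delta R(t;\theta)\le\xi K(\theta)\delta(t)+\frac1N\sum_s\E\big(\Gamma(Y_s)^2-\xi\big)_+.
\]
\end{enumerate}
\end{theorem}

We first record some consequences, and then give the proof.

\paragraph{Loss measured in SNR:} Suppose that $\eps(\theta)\le\eps$ with $0<\eps\le1/16$. Taking $t_0=(1-2\sqrt\eps)t$ in (b) gives
\begin{equation}\label{eq:shift}
\Rapp(t;\theta)\le\Ropt\big((1-2\sqrt\eps)t\big)+\frac{2\sqrt\eps}{t}.
\end{equation}
The constants do not involve the graph, the potentials or the mixture.

\paragraph{Effect of the variances:} If all variances equal $\sigma^2$, then $\Gamma$ is the constant $\max_{j,k}|\nu_j-\nu_k|/(1+t\sigma^2)$, and (c) gives
\begin{equation}\label{eq:eqvar}
\Delta R(t;\theta)\le\Gamma^2K(\theta)\delta(t)\le\Gamma^2K(\theta)\eps(\theta).
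\end{equation}
In general $\Gamma(Y_s)\le C(1+|Z_s|+|W_s|)$, with $C$ depending only on the mixture. Put $x=\min\{1,K(\theta)\delta(t)\}$. Taking $\xi$ to be a large multiple of $\log(e/x)$ gives $\Delta R=O(x\log(e/x))$, uniformly in $t$.

\paragraph{Low SNR:} Let $\theta=\that$. Since $\E\mu^Y=\mu^*$, we have $N\delta(t)=\E D(\mu^Y\|\mu^*)-I(X;Y)$. Each clique contributes at most $I(X;Y)$ to the divergence, so $\delta(t)\le I(X;Y)\le t\,\E\|Z\|^2/2$. For a fixed model with equal variances, \eqref{eq:eqvar} is therefore $O(\alpha^2)$ as $\alpha\to0$. The bound of \cite{W06} gives $O(\alpha)$.

\paragraph{Sharpness:} Take a single junction tree, distinct means and $\sigma_j=0$. The predictor is then the exact posterior mean under the model $p_\theta$ with potentials $\theta$, and $N\eps(\theta)=\KL(p^*\|p_\theta)$. Verd\'u's formula \cite{V10} gives $\int_0^\infty\Delta R\,dt=2\eps(\theta)$. The constant in (a) is thus best possible, even at $\theta=\that$.

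\subsection{Proof of Theorem~\ref{thm:main}}

For $u\in\mathbb R^V$, let $\lambda(u,t)$ be the parameter with node potentials $j\mapsto\lambda_j(u_s,t)$. Define
\[
F(u,t)=B(\theta+\lambda(u,t))-B(\theta),\qquad
F_*(u,t)=\log\E\,e^{\ip uZ-t\|Z\|^2/2}.
\]
Put $U_t=tZ+\sqrt t\,W=\sqrt t\,Y$. With gradients taken in $u$, we have $\nabla F(U_t,t)=\zapp$ and $\nabla F_*(U_t,t)=\zopt$. Let $f(t)=\E F(U_t,t)$ and $f_*(t)=\E F_*(U_t,t)$. Both vanish at $t=0$.

\paragraph{A differential inequality:} The two sides of \eqref{eq:site} agree to first order at $h=0$. Hence the Hessian of $B$ in the potential at $s$ is at most $\operatorname{diag}(\tau_s)-\tau_s\tau_s^{\top}$. With $\tau=\tau(\theta+\lambda(u,t))$, the chain rule gives
\[
0\le\partial_{u_s}^2F\le\sum_j\tau_s(j)\big[\partial_u^2\lambda_j+(\partial_u\lambda_j)^2\big](u_s,t)-(\partial_{u_s}F)^2.
\]
By the definition of $\lambda_j$, the bracket equals $-2\partial_t\lambda_j$. Summing over $s$ yields
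\begin{equation}\label{eq:pde}
\partial_tF+\tfrac12\sum_s\partial_{u_s}^2F+\tfrac12\|\nabla F\|^2\le0.
\end{equation}
Direct differentiation shows that $F_*$ satisfies \eqref{eq:pde} with equality.

The functions $F,F_*$ and the derivatives in \eqref{eq:pde} grow at most polynomially in $u$, locally uniformly in $t\ge0$. We may therefore differentiate under the expectation and integrate by parts in $W$. For $t>0$,
\begin{align}
f'(t)&=\E\Big[\partial_tF+\Big\langle Z+\frac W{2\sqrt t},\nabla F\Big\rangle\Big]\label{eq:fprime}\\
&=\E\Big[\partial_tF+\ip Z{\nabla F}+\tfrac12\sum_s\partial^2_{u_s}F\Big]\notag\\
&\le\E\big[\ip Z{\nabla F}-\tfrac12\|\nabla F\|^2\big]
=\tfrac12\E\|Z\|^2-\tfrac N2\Rapp(t;\theta).\label{eq:fbound}
\end{align}
The same calculation for $F_*$ gives the I-MMSE identity \cite{GSV05}:
\begin{equation}\label{eq:immse}
f_*'(t)=\tfrac12\E\|Z\|^2-\tfrac N2\Ropt(t).
\end{equation}

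\paragraph{Decrease of the gap:} Bayes' rule reads $\log p^Y(x)=\log p^*(x)+\sum_s\gamma_s(x_s)-F_*(U_t,t)$. Averaging over $x\sim p^Y$ and then over $Y$ gives
\[
\E\big[\ip\gamma{\mu^Y}+H(p^Y)\big]=H(p^*)+f_*(t).
\]
Since $\E\mu^Y=\mu^*$, it follows that $\E\,\mathcal G(p^Y,\theta+\gamma)=N\eps(\theta)+f(t)-f_*(t)$. By the decomposition \eqref{eq:gap}, this says
\begin{equation}\label{eq:balance}
f_*(t)-f(t)=N\delta(t)-\E D(\mu^Y\|\tau^Y).
\end{equation}
Subtract \eqref{eq:fbound} from \eqref{eq:immse}, integrate, and use \eqref{eq:balance}. The result is
\begin{equation}\label{eq:master}
\frac12\int_0^t\Delta R(t';\theta)\,dt'+\frac1N\E D(\mu^Y\|\tau^Y)\le\delta(t).
\end{equation}
This proves (a) and $\delta(t)\ge0$. The bound $\delta(t)\le\eps(\theta)$ holds because $H_\rho(\mu^Y)\ge H(p^Y)$.

For (c), note that $d^2\Gamma^2\le\xi d^2+(\Gamma^2-\xi)_+$ when $0\le d\le1$. Insert this in \eqref{eq:loss}, then apply the definition of $K(\theta)$ and \eqref{eq:master}.

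\paragraph{Proof of (b):} Let $U^\circ\sim N(0,t_0I)$, so that $\E e^{\lambda_j(U^\circ_s,t_0)}=1$ for all $j$ and $s$. Add the node potentials in $\lambda(U^\circ,t_0)$ to $\theta$ one vertex at a time. By \eqref{eq:site}, the successive values of $e^B$ form a supermartingale. Hence $\E e^{F(U^\circ,t_0)}\le1$.

Let $U$ be any finite mixture of nondegenerate Gaussian vectors, with differential entropy $\mathfrak h(U)$. The variational inequality for relative entropy now gives
\begin{equation}\label{eq:DV}
\E F(U,t_0)\le\KL\big(\operatorname{law}(U)\,\|\,N(0,t_0I)\big)
=-\mathfrak h(U)+\frac{\E\|U\|^2}{2t_0}+\frac N2\log(2\pi t_0).
\end{equation}
For $U=U_{t_0}$ the right side equals $f_*(t_0)$, because $e^{F_*(\cdot,t_0)}$ is the density of $U_{t_0}$ relative to $N(0,t_0I)$.

We apply \eqref{eq:DV} to
\[
U=U_t-(t-t_0)\Big(Z+\frac W{2\sqrt t}\Big)=t_0Z+\frac{t+t_0}{2\sqrt t}\,W.
\]
In distribution, this is $U_{t_0}$ plus independent Gaussian noise of variance $(t-t_0)^2/(4t)$ per coordinate. Adding independent noise does not decrease differential entropy, so
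\begin{equation}\label{eq:upper}
\E F(U,t_0)\le f_*(t_0)+\frac{N(t-t_0)^2}{8tt_0}.
\end{equation}

Each $\lambda_j$ is jointly convex in $(u,t)$. By \eqref{eq:B}, $F$ is a maximum of nonnegative combinations of these functions plus constants, so $F$ is jointly convex too. Its tangent plane at $(U_t,t)$, together with \eqref{eq:fprime}, gives
\[
\E F(U,t_0)\ge f(t)-(t-t_0)f'(t).
\]
Combine this with \eqref{eq:upper} and with $f(t)\ge f_*(t)-N\delta(t)$, which follows from \eqref{eq:balance}. We obtain
\[
(t-t_0)f'(t)\ge f_*(t)-f_*(t_0)-N\delta(t)-\frac{N(t-t_0)^2}{8tt_0}.
\]
By \eqref{eq:immse} and the monotonicity of $\Ropt$,
\[
f_*(t)-f_*(t_0)\ge\tfrac12(t-t_0)\big[\E\|Z\|^2-N\Ropt(t_0)\big].
\]
Bounding $f'(t)$ by \eqref{eq:fbound} and dividing by $N(t-t_0)/2$ proves (b). \qed

\subsection{Bounds for planar graphs}

Inequality \eqref{eq:shift} allows a large loss at an SNR where the Bayes risk drops abruptly. On separable graphs such a drop cannot occur, and we obtain a pointwise bound with no stability constant.

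\begin{theorem}\label{thm:planar}
Let $p^*$ be a Markov random field on a $C_0$-separable graph, and let $t>0$. There is a constant $C$, depending only on $t$, $C_0$ and the mixture, for which the following hold.
\begin{enumerate}
\item[(a)] For any surrogate, any $0<\eps\le1/16$ and any $\theta$ with $\eps(\theta)\le\eps$,
\[
\Delta R(t;\theta)\le\frac C{\sqrt{\log\log(1/\eps)}}.
\]
\item[(b)] The block surrogate of level $\ell\ge2$ has $\eps^*\le2C_02^{-\ell}\log m$. If it is fitted from $n\ge2^\ell m^{4^\ell}$ samples, then
\[
\E\,\Delta R(t;\that^n)\le C/\sqrt{\log\ell}.
\]
\end{enumerate}
\end{theorem}

A prediction in (b) takes $O(Nm^{4^\ell})$ operations. Thus any fixed accuracy is attained in linear time, from a number of samples that depends on neither $N$ nor $\theta^*$.

\subsection{Proof of Theorem~\ref{thm:planar}}

By \eqref{eq:loss}, we always have $\Delta R\le C$. It therefore suffices to treat small $\eps$ and large $\ell$.

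(a) We use the identity
\[
\frac d{dt}\E\big\|Z_Q-\E[Z_Q\mid Y_Q]\big\|^2=-\E\|\operatorname{Cov}(Z_Q\mid Y_Q)\|_F^2
\]
for Gaussian channels \cite{PP09,R20}. Its right side is at most $\E\|Z_Q\|^4\le C|Q|^2$ in absolute value. Summing over blocks gives $|R_\ell'|\le C4^\ell$ at all SNRs.

Choose $\ell=\lfloor\frac14\log_4(1/\eps)\rfloor$ and $t_0=(1-2\sqrt\eps)t$. By Proposition~\ref{prop:local},
\[
\Ropt(t_0)\le R_\ell(t_0)\le R_\ell(t)+C4^\ell\sqrt\eps
\le\Ropt(t)+\frac C{\sqrt{\log\ell}}+C\eps^{1/4}.
\]
Inserting this in \eqref{eq:shift} proves (a).

(b) Let $S$ be the set of endpoints of the edges in $E_\ell$. By the Markov property,
\[
H(p^*)\ge H(X\mid X_S)=\sum_QH(X_Q\mid X_{Q\cap S})\ge\sum_QH(X_Q)-|S|\log m,
\]
where $Q$ runs over the blocks. The last sum is $H_\rho(\mu^*)$, and $|S|\le2C_0N2^{-\ell}$. This bounds $\eps^*$.

Lemma~\ref{lem:sample} now gives $\E\,\eps(\that^n)\le C2^{-\ell}$. By Markov's inequality, $\eps(\that^n)\le2^{-\ell/2}$ outside an event of probability at most $C2^{-\ell/2}$. Apply (a) outside this event and $\Delta R\le C$ on it. \qed

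\section{Comparisons}
\label{sec:comp}

In this section $G$ is a square grid, the surrogate is TRW, and the mixture has two components with equal variances and distinct means. We write Ising models with spins $x_s=\pm1$ and potentials $\theta_sx_s$ and $\theta_{sv}x_sx_v$.

\subsection{Comparison with the Lipschitz bound}

Let $\bar\gamma_s=\gamma_s(1)-\gamma_s(0)$. In the present case, Theorem~1 of \cite{W06} states that
\begin{equation}\label{eq:old}
\Delta R(t;\that)\le\Gamma^2\,\E\min\Big\{1,\frac{L\|\bar\gamma\|}{\sqrt N}\Big\},
\qquad L=\sup_\zeta\big\|\nabla^2A(\theta^*+\zeta)-\nabla^2B(\that+\zeta)\big\|_{\mathrm{op}}.
\end{equation}
The Hessians are taken in the minimal indicator parameterization. Give weight $1/2$ to each of the horizontal and vertical serpentine paths through the grid. Then $\rho_{sv}\ge1/2$ and $\sum_v\rho_{sv}\le2$. Suppose that $\sum_v|\theta^*_{sv}|\le\omega$ for all $s$, with $\omega$ fixed. The conditional log odds of a spin lie within $2\omega$ of $2\theta_s^*$, so $\that$ satisfies the hypothesis of Lemma~\ref{lem:K} with $J=\omega$.

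\paragraph{The earlier bound on large grids:} Choose $\zeta$ so that $\theta^*+\zeta$ is a zero-field ferromagnet at a fixed low temperature. By Peierls' argument \cite{FV17}, its total magnetization has variance of order $N^2$. The node block of $\nabla^2A(\theta^*+\zeta)$ thus has norm at least $cN$.

The couplings of $\that+\zeta$ are bounded, so $K=K(\that+\zeta)$ is bounded by Lemma~\ref{lem:K}. By \eqref{eq:FY}, adding node parameters $h\in\mathbb R^V$ changes $B$ by its linear term plus at most
\[
\max_{d\ge0}\sum_s\big(|h_s|d_s-d_s^2/K\big)=K\|h\|^2/4.
\]
The node block of $\nabla^2B(\that+\zeta)$ therefore has norm at most $K/2$, and $L\ge cN-O(1)$. For any fixed $t>0$, the right side of \eqref{eq:old} tends to $\Gamma^2$ as $N\to\infty$. By \eqref{eq:loss}, the bound $\Gamma^2$ holds for arbitrary pseudomarginals.

\paragraph{Weak coupling:} We have $H_\rho(\mu^*)\le\sum_sH(X_s)$ and $H(p^*)\ge\sum_sH(X_s\mid X_{V\setminus s})$. Hence $N\eps^*\le\sum_sI(X_s;X_{V\setminus s})$. Two spin distributions whose fields differ by at most $\omega$ have relative entropy at most $\omega^2/2$, so $\eps^*\le\omega^2/2$. For all $N$ and $t$, \eqref{eq:eqvar} gives
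\[
\Delta R(t;\that)\le\frac{\Gamma^2\omega^2}{4(1-\tanh\omega)^2}.
\]

\paragraph{Strong attractive coupling:} Suppose that the fields vanish and all couplings are at least $\beta>0$. By Griffiths' inequality \cite{FV17}, neighboring spins disagree with probability at most $1/(1+e^{2\beta})$. Let $b$ be the binary entropy of this number. Each spanning tree entropy is at most $\log2+(N-1)b$, while $H(p^*)\ge\log2$. Thus $\eps^*\le b=O(\beta e^{-2\beta})$ as $\beta\to\infty$, for any weights on spanning trees.

By Theorem~\ref{thm:main}(a), the integrated loss is $O(\beta e^{-2\beta})$. By Theorem~\ref{thm:planar}(a), the loss at each fixed SNR tends to zero as $\beta\to\infty$. Both statements are uniform in $N$.

\subsection{Comparison with consistent estimation}

With unlimited data, a consistent estimator supplies $\theta^*$ to the prediction step. Frustrated cycles are a known source of error for TRW (see \cite{WD16}), and they yield a separation between $\theta^*$ and $\that$.

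Tile a grid of even side length by disjoint $2\times2$ squares. In each square, give three edges coupling $\beta$ and the fourth coupling $-\beta$. Set all other couplings to zero and all fields to $\beta/4$.

\begin{proposition}\label{prop:sep}
There is a universal constant $C$ such that, for any TRW weights, any $t>0$ and any $\beta\ge1$,
\[
\Delta R(t;\that)\le C\,\Gamma^2\beta e^{-\beta/2}.
\]
In contrast, for each fixed $t>0$, we have $\Delta R(t;\theta^*)\to\Gamma^2/4$ as $\beta\to\infty$, uniformly in $N$ and in the weights.
\end{proposition}

\begin{proof}
Every configuration of a square violates at least one edge. The all-plus configuration therefore has log weight at least $\beta/2$ larger than any other. Hence $p^*(X_s=-1)\le8e^{-\beta/2}$, and $\eps^*\le N^{-1}\sum_sH(X_s)\le C\beta e^{-\beta/2}$.

On an edge between squares, $\mu^*_{sv}$ is a product distribution. By \eqref{eq:odds} in Appendix~\ref{app:K}, so is $\tau_{sv}$ whenever $\tau=\tau(\that+h)$ and $h$ consists of node potentials. Each $\tau^T$ then factorizes over the squares $P$. Superadditivity of relative entropy and Pinsker's inequality give
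\[
D(\mu\|\tau)\ge\sum_P\max_{s\in P}\KL(\mu_s\|\tau_s)\ge\frac12\sum_s\TV(\mu_s,\tau_s)^2.
\]
So $K(\that)\le2$, and \eqref{eq:eqvar} gives the first claim.

For $\tau\in\Loc$, let $\bar x_s$ be the mean of $\tau_s$. Let $a_P$ be the sum of the violation probabilities of the four edges of $P$. Along an edge of $P$, the quantity $|\bar x_s-\operatorname{sign}(\theta^*_{sv})\bar x_v|$ is at most twice the violation probability. Going around the square gives $|\bar x_s|\le a_P$ for $s\in P$. The contribution of $P$ to $\ip{\theta^*}\tau$ is therefore
\[
4\beta-2\beta a_P+\frac\beta4\sum_{s\in P}\bar x_s\le4\beta-\beta a_P.
\]
Some element of $\Loc$ has uniform node marginals and no violations, and so attains $4\beta$ on every square. Compare it with the maximizer $\tau(\theta^*+\gamma)$. Since $0\le H_\rho\le N\log2$, the maximizer satisfies
\[
\beta\sum_Pa_P\le N\log2+\sum_s|\bar\gamma_s|.
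\]
Thus $N^{-1}\sum_s\E|\bar x_s|=O(1/\beta)$, whereas $\E\mu^Y_s(-1)\le8e^{-\beta/2}$. It follows that $N^{-1}\sum_s\E\TV(\mu^Y_s,\tau^Y_s)^2\to1/4$. For two components, \eqref{eq:loss} is an equality, which gives the second claim.
\end{proof}

\section{Discussion}
\label{sec:disc}

For mixtures of junction trees, the surrogate likelihood controls the risk of the predictor built from the same surrogate. This gives a reason to prefer the inconsistent estimate at positive SNR: it minimizes a dimension-free upper bound on the integrated loss. On planar graphs of bounded degree, the control holds at each SNR and for all potentials.

The results have limits. They do not cover surrogates outside the class \eqref{eq:B}, such as the log-determinant relaxation, to which the argument of \cite{W06} applies. We also do not claim that our bounds are numerically smaller than \eqref{eq:old} on every small graph. The rate in Theorem~\ref{thm:planar} is very slow, and we do not know whether it can be made polynomial in $\eps$. Finally, Theorem~\ref{thm:main} applies to three-dimensional lattices, but our proof of Theorem~\ref{thm:planar} does not.

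\appendix

\section{Proof of Lemma~\ref{lem:K}}
\label{app:K}

Let $\tau=\tau(\theta+h)$, where $h$ consists of node potentials. Stationarity in directions that change only $\tau_{sv}$ and preserve its marginals gives
\begin{equation}\label{eq:odds}
\rho_{sv}\log\frac{\tau_{sv}(j,k)\tau_{sv}(j',k')}{\tau_{sv}(j,k')\tau_{sv}(j',k)}
=\theta_{sv}(j,k)+\theta_{sv}(j',k')-\theta_{sv}(j,k')-\theta_{sv}(j',k).
\end{equation}
Consequently, the odds of any event under $\tau_{sv}(\cdot\mid x_s=j)$ and under $\tau_{sv}(\cdot\mid x_s=j')$ differ by a factor of at most $e^{4J}$. These conditional distributions are thus within $c=\tanh J$ in total variation.

Write $d_s=\TV(\mu_s,\tau_s)$ and $D_r=\KL(\mu_r\|\tau_r)$. The triangle inequality and contraction give
\[
d_v\le cd_s+\sum_j\mu_s(j)\TV\big(\mu_{sv}(\cdot\mid j),\tau_{sv}(\cdot\mid j)\big).
\]
By the chain rule and the inequalities of Pinsker and Jensen, $D_{sv}-D_s\ge2(d_v-cd_s)_+^2$. Averaging with the symmetric bound yields
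\[
D_{sv}-\tfrac12D_s-\tfrac12D_v\ge(d_s-cd_v)_+^2+(d_v-cd_s)_+^2\ge(1-c)^2(d_s^2+d_v^2).
\]
For the last step, take Euclidean norms in the coordinatewise inequality
\[
(d_s,d_v)\le\big((d_s-cd_v)_+,(d_v-cd_s)_+\big)+c\,(d_v,d_s).
\]
Finally, put $\rho_s=\sum_v\rho_{sv}\le2$. Since $D_s\ge2d_s^2$,
\[
D(\mu\|\tau)=\sum_s\big(1-\tfrac12\rho_s\big)D_s+\sum_{(s,v)\in E}\rho_{sv}\big(D_{sv}-\tfrac12D_s-\tfrac12D_v\big)
\ge2(1-c)^2\sum_sd_s^2,
\]
which proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:local}}
\label{app:local}

Throughout, $C$ denotes constants depending only on $t$, $C_0$ and the mixture. We show that the labels on the boundary of a block have little effect after a small shift of the observations. We then remove the shift by averaging over scales.

\paragraph{Nested blocks:} For $k\le\ell$, let $\mathcal P_k$ consist of the components left after deleting $E_k\cup\dots\cup E_\ell$. Let $Q_k(s)$ be the component containing $s$. These sets increase with $k$ and have at most $4^k$ vertices. Write $\partial Q$ for the set of vertices outside $Q$ with a neighbor in $Q$. Then
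\begin{equation}\label{eq:bdry}
\sum_{Q\in\mathcal P_k}|\partial Q|\le4C_0N2^{-k}.
\end{equation}
With $Q=Q_k(s)$, define
\[
e^k_s=\E[Z_s\mid Y_Q,X_{\partial Q}]-\E[Z_s\mid Y_Q],\qquad x_k=\frac1N\sum_s\E(e^k_s)^2.
\]
By the Markov property, the first conditional expectation equals $\E[Z_s\mid Y,X_{V\setminus Q}]$. For $Q'=Q_{k'}(s)$ with $k\le k'$, we have
\[
\sigma(Y_Q)\subseteq\sigma(Y_{Q'})\subseteq\sigma(Y)\subseteq\sigma(Y,X_{V\setminus Q'})\subseteq\sigma(Y,X_{V\setminus Q}).
\]
Orthogonality of martingale increments therefore gives
\begin{equation}\label{eq:mart}
x_k=\frac1N\sum_s\E[Z_se^k_s],\qquad
\frac1N\sum_s\E(e^k_s-e^{k'}_s)^2=x_k-x_{k'},
\end{equation}
as well as $0\le R_\ell(t)-\Ropt(t)\le x_k\le C$. It suffices to find one $k$ with $x_k\le C/\sqrt{\log\ell}$.

\paragraph{Shifting the observations:} Fix $Q\in\mathcal P_k$. Let $\pi(x\mid y)=\mathbb P(X_{\partial Q}=x\mid Y_Q=y)$, and set
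\[
\varphi(\eta)=-\E\log\pi(X_{\partial Q}\mid Y_Q+\eta Z_Q).
\]
Then $\varphi\ge0$ and $\varphi(0)=H(X_{\partial Q}\mid Y_Q)\le|\partial Q|\log m$.

Differentiating the Gaussian likelihood shows that $\partial_{y_s}\log\pi=\sqrt t\,e^k_s$, where $e^k_s$ is viewed as a function of $(x,y)$. This function grows at most linearly in $y$, so we may differentiate $\varphi$ under the expectation. Given $(X,Z)$, the shift of $W_Q$ by $\eta Z_Q$ has likelihood ratio
\[
w_Q(\eta)=\exp\big\{\eta\ip{Z_Q}{W_Q}-\eta^2\|Z_Q\|^2/2\big\}.
\]
Hence $\varphi'(\eta)=-\sqrt t\sum_{s\in Q}\E[w_Q(\eta)Z_se^k_s]$.

For a number $\kappa>0$ chosen below, let $w^k_s$ be the average of $w_{Q_k(s)}(\eta)$ over $\eta\in[0,\kappa2^{-k}]$. Integrate $\varphi'$ over this interval, sum over $Q$, and use \eqref{eq:bdry}. This gives
\begin{equation}\label{eq:tilt}
\frac1N\sum_s\E[w^k_sZ_se^k_s]\le\frac{4C_0\log m}{\kappa\sqrt t}.
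\end{equation}

\paragraph{Correlation between scales:} Choose $C_1$, depending only on the mixture, such that $\E[e^{aZ_s^2}\mid X_s]\le e^{C_1a}$ for $0\le a\le1/C_1$. Put
\[
q=\lfloor\sqrt{\ell/2}\rfloor\ge2,\qquad \kappa^2=\frac{\log q}{2C_1}.
\]
Let $\ell/2<k\le k'\le\ell$, and write $Q=Q_k(s)\subseteq Q'=Q_{k'}(s)$. Set $\Xi=\kappa^24^{-k}\|Z_Q\|^2$. We have $2\kappa^24^{-k}\le1/C_1$ and $|Q|\le4^k$. Since the components of $Z$ are independent given $X$, it follows that $\E e^{2\Xi}\le e^{2C_1\kappa^2}=q$.

Gaussian integration gives $\E[w_Q(\eta)\mid Z]=1$ and
\[
\E[w_Q(\eta)w_{Q'}(\eta')\mid Z]=e^{\eta\eta'\|Z_Q\|^2}\le\exp(2^{k-k'}\Xi)\le1+2^{k-k'}e^\Xi
\]
for $0\le\eta\le\kappa2^{-k}$ and $0\le\eta'\le\kappa2^{-k'}$. Averaging over $\eta,\eta'$ and applying Cauchy--Schwarz, we obtain
\begin{equation}\label{eq:cov}
\E\big[Z_s^2(w^k_s-1)(w^{k'}_s-1)\big]\le2^{k-k'}\E[Z_s^2e^\Xi]\le C\,2^{k-k'}\sqrt q.
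\end{equation}

\paragraph{Averaging over scales:} The integers in $(\ell/2,\ell]$ contain $q$ disjoint runs of $q$ consecutive values. The sequence $x_k$ is nonincreasing and lies in $[0,C]$. So some run $I$, with largest element $k_*$, satisfies $x_k-x_{k_*}\le C/q$ for all $k\in I$.

Put $\bar w_s=q^{-1}\sum_{k\in I}w^k_s$. By \eqref{eq:cov},
\[
\E[Z_s^2(\bar w_s-1)^2]\le Cq^{-1/2},\qquad \E[Z_s^2(w^k_s)^2]\le Cq^{1/2}\quad(k\in I).
\]
Using the first identity in \eqref{eq:mart}, write
\[
x_{k_*}=\frac1N\sum_s\E[(1-\bar w_s)Z_se^{k_*}_s]
+\frac1{qN}\sum_{k\in I}\sum_s\E[w^k_sZ_s(e^{k_*}_s-e^k_s)]
+\frac1{qN}\sum_{k\in I}\sum_s\E[w^k_sZ_se^k_s].
\]
By Cauchy--Schwarz, the first term is at most $Cq^{-1/4}$. By Cauchy--Schwarz and \eqref{eq:mart}, the second is at most $Cq^{1/4}q^{-1/2}$. By \eqref{eq:tilt}, the third is at most $C/\kappa$. Therefore
\[
x_{k_*}\le Cq^{-1/4}+\frac C{\sqrt{\log q}}\le\frac C{\sqrt{\log\ell}},
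\]
which completes the proof. \qed

\end{document}
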